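\documentclass[conference]{IEEEtran}
\usepackage{amsthm, amssymb, amsmath, enumitem, hyperref, makecell}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Arcs}{\mathcal{A}}

\begin{document}
\title{Lower Bounds for Linear Secret Sharing\\ on Matroids of Bounded Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the cost of secret sharing on a matroid depends on the rank of the matroid. We consider perfect linear schemes, over any finite field and with secrets of any length, and more generally schemes built from finite abelian groups. We prove that there are absolute constants $c>0$ and $r_0$ such that, whenever $r_0\le r\le n/2$, some matroid of rank $r$ has a port with $n$ participants on which every such scheme has information ratio at least $\binom nr^{c}$. The elementary upper bound is $\binom nr$, so for fixed $r\ge r_0$ the worst case is $n^{\Theta(r)}$. For fixed rank and secrets of unrestricted length, the earlier lower bounds known to us do not grow with $n$. The main tool is a linear rank inequality that a matroid of constant rank violates by a polynomial factor. Our bounds do not cover arbitrary non-linear schemes.
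\end{abstract}

\section{Introduction}
A secret sharing scheme \cite{B79,Sh79} is efficient when its information ratio, the size of the largest share divided by the size of the secret, is small. Every access structure with an ideal scheme is a port of a matroid \cite{BD91}, but the converse fails. G\"urp\i nar \cite{G22}, continuing \cite{FKMP20}, proved lower bounds between $17/15$ and $52/45$ for seven ports of matroids of rank $4$. He named as a long-term goal the connection between the optimal ratio and the combinatorics of the matroid. Here we take the most basic combinatorial parameter, the rank. If the rank is bounded, can the ratio still grow with the number of participants, and how fast?

We answer this question for linear and abelian schemes, for all ranks above an absolute constant. In the worst case the scheme that treats each minimal accepted set separately is optimal up to a constant factor in the exponent. This holds however long the secret is and whichever field is used. The bounds are listed in Table~\ref{table}. Unlike those of \cite{G22}, they do not apply to arbitrary schemes, for which the question remains open.

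Section~\ref{s:background} contains the definitions, the earlier work, and the method of proving lower bounds with matrices. In Section~\ref{s:construction} we construct matroids of small rank to which this method applies. The resulting bounds are stated and proved in Section~\ref{s:main}.

\section{Secret Sharing and Matroids}\label{s:background}
\subsection{Linear and Abelian Schemes}
We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. An \emph{access structure} divides the subsets of $[n]$ into \emph{accepted} and \emph{unauthorized} ones, supersets of accepted sets being accepted. A (perfect) \emph{scheme} for it is a tuple of random variables $(s_0,s_1,\dots,s_n)$ with $H(s_0)>0$, such that $H(s_0|s_J)$ equals $0$ for accepted $J$ and $H(s_0)$ for unauthorized $J$. Its \emph{information ratio} is $\max_{i\in[n]}H(s_i)/H(s_0)$.

\begin{definition}
A scheme is \emph{abelian} if $s_i=\pi_i(g)$ for $0\le i\le n$, where $g$ is uniform in a finite abelian group $G$ and the $\pi_i:G\to S_i$ are surjective homomorphisms. For a commutative ring $\Lambda$, the scheme is \emph{$\Lambda$-linear} if these groups are $\Lambda$-modules and the maps are $\Lambda$-linear.
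\end{definition}

When $\Lambda$ is a finite field we get the usual \emph{linear} schemes. The dimension of the secret is unrestricted, so the schemes called multi-linear in \cite{BBPT14} are included. Abelian schemes are the $\Z$-linear ones, and every linear scheme is abelian; see \cite{JK21} for this class.

Let $K_J=\bigcap_{i\in J}\ker\pi_i$. We have $H(s_i)=\log|S_i|$ and $H(s_i|s_J)=\log|\pi_i(K_J)|$. The conditions on a scheme thus become
\begin{equation}\label{eq:scheme}
\begin{array}{ll}
\pi_0(K_J)=0, & \text{if $J$ is accepted},\\
\pi_0(K_J)=S_0, & \text{if $J$ is unauthorized}.
\end{array}
\end{equation}

\subsection{Access Structures on Matroids}\label{ss:ports}
A matroid is given by a rank function $\rho$ that is integer-valued, monotone and submodular, with $0\le\rho(A)\le|A|$; see \cite{O92}. A \emph{flat} is a set whose rank increases when any other element is added. If the ground set is $\{0\}\cup[n]$, the \emph{port} at the \emph{dealer} $0$ accepts $J\subseteq[n]$ exactly when $\rho(J\cup\{0\})=\rho(J)$.

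The function $\rho$ satisfies all Shannon-type inequalities, so these cannot prove a ratio above $1$ for a port \cite{MFP10}. Stronger inequalities give constants above $1$ for particular small matroids \cite{BLP08,FKMP20,BBEFP21,G22}. For linear schemes on the seven ports mentioned above, the bound of \cite{FKMP20} is $4/3$.

In the other direction, the minimal accepted sets of a port of rank $r$ form an antichain of sets of size at most $r$. For $r\le n/2$ there are at most $\binom nr$ of them. Sharing the secret additively and independently in each one gives a linear scheme of ratio at most $\binom nr$, cf.\ \cite{ISN89}. Farr\`as \cite{F20} studied ports of given rank and constructed linear schemes of ratio at most $n^{r-2}$.

Two methods are known to give large lower bounds for linear schemes on ports. Neither settles the case of bounded rank.

The first is counting, used in \cite{F20}. Its bounds deteriorate as the secret gets longer, and this loss is real. Suppose that all sets of size below $r$ are unauthorized and all sets of size above $r$ are accepted. Applebaum and Arkis \cite{AA18} showed that for very long secrets the ratio is then bounded by a function of $r$ alone, however the $r$-sets are classified. One might expect the same for all ports of rank $r$.

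The second is the matrix method of Razborov and G\'al \cite{R90,Ga01}. It tolerates long secrets \cite{BBPT14}, and it gives exponential bounds for structures that are linear in another characteristic \cite{PR18,GKRS19}. However, the matroids behind these structures have rank at least a fixed power of $n$. Padding them gives, for fixed rank, a bound independent of $n$.

We make the second method work in bounded rank. The construction draws on the following earlier ideas.
\begin{itemize}
\item Random tensor products were used by Alon and Szegedy \cite{AS99} to construct nearly orthogonal vectors, and Balla \cite{Ba24} proved a bipartite version. Lemma~\ref{l:matrix} is a variant over the integers with unit diagonal, which is what makes it useful in every characteristic.
\item Lemma~\ref{l:vectors} is a case of Schrijver's transfer of a matroid through a linking system \cite{S79}.
\item The matrix of Section~\ref{ss:bound} follows the lifting method of Pitassi and Robere \cite{PR18}, with an equality gadget as in \cite{RMNPRV20}, applied to Tseitin equations modulo a prime \cite{BGIP01,GKRS19}.
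\item Combining two characteristics to defeat all fields is an idea from \cite{BW05}.
\end{itemize}
The new step is to shrink the unauthorized sets to the supports of the columns of a low-rank matrix. They then fit into a matroid of bounded rank, and the lower bound survives. We include proofs of all the lemmas.

\subsection{Lower Bounds for Secret Sharing From Matrices}
A matrix over $\Lambda$ has \emph{width} at most $d$ if it is a product $PQ$ of matrices over $\Lambda$, where $P$ has at most $d$ columns. Zero matrices have width $0$. Width is subadditive, is submultiplicative under tensor products, and does not increase when we pass to a submatrix.

The next lemma is the method of \cite{R90,Ga01,BBPT14}, written so that it applies to modules.

\begin{lem}[Matrix Lemma]\label{l:rank}
Consider a $\Lambda$-linear scheme, a finite set $X$, accepted sets $(A_x)_{x\in X}$ and unauthorized sets $(B_y)_{y\in X}$. Let $T\in\Lambda^{X\times X}$ satisfy the following conditions:
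\begin{enumerate}[label=(\roman*)]
\item for each participant $i$, the submatrix $T_i$ with rows $\{x: i\in A_x\}$ and columns $\{y:i\notin B_y\}$ has width at most $d_i$;
\item on a free direct summand $W$ of $\Lambda^X$ of rank $\nu$, the matrix $T$ acts as a scalar $\theta\in\Lambda$, and multiplication by $\theta$ is a bijection of $S_0$.
\end{enumerate}
Then $\sum_i d_i\,H(s_i)\ge\nu\,H(s_0)$.
\end{lem}
\begin{proof}
For $g=(g_y)\in\bigoplus_yK_{B_y}$ put $(Tg)_x=\sum_yT_{xy}g_y$, an element of $G$. Define homomorphisms
\[
\Phi_0(g)=\bigl(\pi_0((Tg)_x)\bigr)_{x\in X},\quad
\Phi_i(g)=\bigl(\pi_i((Tg)_x)\bigr)_{x:\,i\in A_x}.
\]
By \eqref{eq:scheme}, the tuple $(\pi_0(g_y))_y$ ranges over all of $S_0^X$. Hence the image of $\Phi_0$ is $T(S_0^X)$. By (ii) it contains $W\otimes_\Lambda S_0$, a subgroup of order $|S_0|^\nu$.

If $i\in B_y$ then $\pi_i(g_y)=0$. Therefore $\Phi_i(g)$ is obtained by applying $T_i$ to a tuple of elements of $S_i$. By (i) it takes at most $|S_i|^{d_i}$ values.

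Suppose that $\Phi_i(g)=0$ for all participants $i$. Then $(Tg)_x\in K_{A_x}$ for every $x$, and \eqref{eq:scheme} gives $\Phi_0(g)=0$. So the values $\Phi_i(g)$ together determine $\Phi_0(g)$, and $|S_0|^\nu\le\prod_i|S_i|^{d_i}$.
\end{proof}

\section{Matroids of Small Rank}\label{s:construction}
\subsection{A Matrix of Small Width With Many Zeros}

\begin{lem}\label{l:matrix}
For every integer $b\ge2$ there are integers $t,h\ge2$ with the following property. For every $m\ge1$, with $D=t^m$ and $q=D^b$, there is a $q\times q$ integer matrix $N$ such that:
\begin{enumerate}
\item all diagonal entries of $N$ equal $1$;
\item $N$ has width at most $D$ over $\Z$;
\item every $h\times h$ submatrix of $N$ contains a zero.
\end{enumerate}
\end{lem}
\begin{proof}
Put $w=8(2b+1)$. Choose an even $u$ so large that, with $t=(4uw)^2$,
\begin{equation}\label{eq:u}
3^w(1-3^{-w})^{u/2}\le t^{-(2b+1)}.
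\end{equation}
This is possible because the left side decreases exponentially in $u$.

Define a random pair $(\alpha,\beta)\in\Z^t\times\Z^t$ as follows. Pick distinct positions $i_1,\dots,i_w\in[t]$ uniformly, and let $\alpha$ be their indicator vector. Let $\beta$ be $1$ at $i_1$ and $0$ at $i_2,\dots,i_w$, with independent uniform entries from $\{-1,0,1\}$ elsewhere. Then $\langle\alpha,\beta\rangle=1$. Any event concerning $\beta$ alone has at most $3^w$ times its probability under the uniform distribution on $\{-1,0,1\}^t$.

Take $\alpha_1,\dots,\alpha_u,\beta_1,\dots,\beta_u$ from $2u$ independent pairs. We claim that
\begin{equation}\label{eq:prob}
\Pr\bigl[\langle\alpha_i,\beta_j\rangle\ne0\text{ for all }i,j\bigr]<t^{-2bu}.
\end{equation}
Call $\alpha_i$ \emph{fresh} if at least $w/2$ of its positions are used by none of $\alpha_1,\dots,\alpha_{i-1}$. Given these earlier vectors, $\alpha_i$ fails to be fresh with probability at most $2^w(uw/t)^{w/2}=t^{-w/4}$. So the probability that fewer than $u/2$ vectors are fresh is at most $2^ut^{-wu/8}=2^ut^{-(2b+1)u}$.

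Now fix $\alpha_1,\dots,\alpha_u$ with at least $u/2$ fresh vectors. Reveal a uniform $\beta\in\{-1,0,1\}^t$ on the positions of $\alpha_1$, then on those of $\alpha_2$, and so on. When we reach a fresh $\alpha_i$, the entries already seen contribute at most $w/2$ in absolute value to $\langle\alpha_i,\beta\rangle$. At least $w/2$ entries are new, so some choice of them makes the sum zero. This choice has probability at least $3^{-w}$. By \eqref{eq:u}, each $\beta_j$ is therefore non-orthogonal to all the $\alpha_i$ with probability at most $t^{-(2b+1)}$. The $\beta_j$ are independent, so the probability in \eqref{eq:prob} is at most $(2^u+1)t^{-(2b+1)u}$. This proves the claim.

For each $i\in[q]$ and $l\in[m]$ take an independent pair $(\alpha_{il},\beta_{il})$, and put
\[
N_{ij}=\prod_{l=1}^m\langle\alpha_{il},\beta_{jl}\rangle
=\Bigl\langle\bigotimes_l\alpha_{il},\bigotimes_l\beta_{jl}\Bigr\rangle .
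\]
The first two properties always hold. For disjoint $u$-sets $I,J\subseteq[q]$, the submatrix on $I\times J$ has no zero with probability less than $t^{-2bum}=q^{-2u}$. There are at most $q^{2u}$ such pairs of sets, so for some outcome all these submatrices contain a zero. Every $2u\times2u$ submatrix contains one of them, and we take $h=2u$.
\end{proof}

For a square matrix $N$ with unit diagonal we write
\[
L_j=\{i\ne j: N_{ij}\ne0\}.
\]
For the matrix of Lemma~\ref{l:matrix}, any $h$ of the sets $L_j$, with distinct indices, have fewer than $h$ common elements.

We also need the following observation. Let $\Lambda$ be $\Z$ or a field, and let $N=PQ$ be a $q\times q$ matrix of width at most $D$. The quotient $\Lambda^q/\ker Q$ embeds in $\Lambda^D$, so it is free. Hence $W_0=\ker Q$ is a free direct summand of $\Lambda^q$ with
\begin{equation}\label{eq:kernel}
NW_0=0,\qquad \operatorname{rank}W_0\ge q-D .
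\end{equation}

\subsection{A Matroid With Prescribed Flats}
Let $(F_j)$ be a finite family of subsets of a finite set $E$. For a set $J$ of indices put $F_J=\bigcap_{j\in J}F_j$, with $F_\varnothing=E$.

\begin{lem}\label{l:flats}
Suppose that $|F_J|<h$ whenever $|J|=h$. Define
\begin{align*}
f(A,J)&=3h-|J|+|A\setminus F_J|,\\
\rho(A)&=\min\Bigl\{|A|,\ \min_{|J|<h}f(A,J)\Bigr\}.
\end{align*}
Then $\rho$ is the rank function of a matroid on $E$ of rank at most $3h$, in which every $F_j$ is a flat.
\end{lem}
\begin{proof}
The function $\rho$ is integer-valued and monotone, $0\le\rho(A)\le|A|$, and $\rho(A)\le f(A,\varnothing)=3h$. If $h\le|J|\le2h$, then $|F_J|<h$ and so $f(A,J)\ge|A|$. Consequently
\begin{equation}\label{eq:upto2h}
\rho(A)\le f(A,J)\quad\text{whenever }|J|\le2h .
\end{equation}
We have $F_{J\cap J'}\supseteq F_J\cup F_{J'}$ and $F_{J\cup J'}=F_J\cap F_{J'}$. Comparing the contributions of each element of $E$ gives
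\begin{align*}
f(A,J)+f(B,J')&\ge f(A\cup B,J\cap J')\\
&\qquad+f(A\cap B,J\cup J'),\\
f(A,J)+|B|&\ge f(A\cup B,J)+|A\cap B|,\\
|A|+|B|&=|A\cup B|+|A\cap B|.
\end{align*}
With \eqref{eq:upto2h}, these prove submodularity, whichever terms attain the minima for $A$ and $B$.

Let $e\notin F_j$ and $A=F_j\cup\{e\}$. We show that $\rho(F_j)<\rho(A)$. This is clear if $\rho(A)=|A|$. Otherwise $\rho(A)=f(A,J)$ with $|J|<h$. If $j\in J$, then $e\notin F_J$ and $f(F_j,J)=f(A,J)-1$. If $j\notin J$, then
\[
f(F_j,J\cup\{j\})=f(F_j,J)-1<f(A,J).
\]
In both cases \eqref{eq:upto2h} completes the proof.
\end{proof}

Apply Lemma~\ref{l:flats} to the sets $L_j$ of the matrix of Lemma~\ref{l:matrix}. We get a matroid $M_N$ on $[q]$, of rank at most $3h$, in which $L_j$ does not span $j$. Its rank is bounded independently of $q$. The next inequality shows that abelian random variables cannot imitate it.

\begin{prop}\label{p:inequality}
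Let $N$ be a $q\times q$ integer matrix with unit diagonal and width at most $D$. If $s_1,\dots,s_q$ are homomorphic images of a uniform element of a finite abelian group, then
\begin{equation}\label{eq:inequality}
\sum_{j=1}^qH(s_j|s_{L_j})\le D\cdot H(s_1,\dots,s_q).
\end{equation}
\end{prop}
\begin{proof}
After factoring out $K_{[q]}$ we have $H(s_1,\dots,s_q)=\log|G|$. Let $g\in\bigoplus_jK_{L_j}$. For $j\ne i$, either $N_{ij}=0$ or $\pi_i(g_j)=0$. Hence $\pi_i((Ng)_i)=\pi_i(g_i)$. The tuple $Ng$ takes at most $|G|^D$ values, so $\prod_j|\pi_j(K_{L_j})|\le|G|^D$.
\end{proof}

For the rank function of $M_N$, the left side of \eqref{eq:inequality} is $q$ and the right side is at most $3h\,q^{1/b}$. We now turn this gap into bounds for secret sharing.

\subsection{Passing From Coordinates to Vectors}
Let $\rho$ be the rank function of a matroid on a set $\Omega$, and let $p$ be a prime. For $I\subseteq\Omega$, let $V_I\subseteq\F_p^\Omega$ be the span of the unit vectors $e_i$, $i\in I$. For a set $A$ of vectors, with linear span $\langle A\rangle$, put
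\[
\widehat\rho(A)=\min_{I\subseteq\Omega}\bigl(\rho(I)+\dim(\langle A\rangle+V_I)-|I|\bigr).
\]

\begin{lem}\label{l:vectors}
The function $\widehat\rho$ is the rank function of a matroid on $\F_p^\Omega$. Moreover, $\widehat\rho(A)=\widehat\rho(\langle A\rangle)$ and $\widehat\rho(V_I)=\rho(I)$.
\end{lem}
\begin{proof}
The function is non-negative, integer-valued and monotone, and it depends only on $\langle A\rangle$. Taking $I=\varnothing$ gives $\widehat\rho(A)\le|A|$. Submodularity follows from that of $\rho(I)-|I|$ and from
\begin{multline*}
\dim(\langle A\rangle+V_I)+\dim(\langle B\rangle+V_{I'})\\
\ge\dim(\langle A\cup B\rangle+V_{I\cup I'})+\dim(\langle A\cap B\rangle+V_{I\cap I'}).
\end{multline*}
Finally, $\widehat\rho(V_I)=\min_{I'}(\rho(I')+|I\setminus I'|)=\rho(I)$.
\end{proof}

\subsection{The Matroids $M_2$ and $M_3$}\label{ss:Mp}
Fix $N$ from Lemma~\ref{l:matrix} with $b=2$. Then $t$ and $h$ are absolute constants, $q=t^{2m}$ and $D=\sqrt q$.

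By a theorem of Bollob\'as \cite{Bo88}, for every sufficiently large even $k$ there is a cubic graph on $[k]$ in which every set $U$ of at most $k/2$ vertices has at least $2|U|/11$ edges to its complement. Fix such a graph and replace each edge by two opposite arcs. Let $\Arcs$ be the set of these $3k$ arcs, and let $\Arcs_v$ be the set of six arcs at a vertex $v$. Put $\operatorname{sg}(v,a)=1$ if $v$ is the head of $a$, and $\operatorname{sg}(v,a)=-1$ if $v$ is its tail.

Let $\Omega=\{0\}\cup(\Arcs\times[q])$. On $\Omega$ take the direct sum of a coloop $0$ and of one copy of $M_N$ for each arc. Its rank function $\rho$ satisfies $\rho(\Omega)\le9hk+1$.

\begin{definition}
Let $p\in\{2,3\}$. The participants are the pairs $(v,\xi)$ with $v\in[k]$ and $\xi\in[q]^{\Arcs_v}$. To the dealer we assign $e_0\in\F_p^\Omega$, and to $(v,\xi)$ the vector
\[
\mathbf 1[v=1]\,e_0+\sum_{a\in\Arcs_v}\operatorname{sg}(v,a)\,e_{(a,\xi_a)} .
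\]
The matroid $M_p$ is defined by applying $\widehat\rho$ to these vectors.
\end{definition}

Thus $M_p$ has $kq^6$ participants and rank at most $9hk+1$. Let $X=[q]^{\Arcs}$. For a participant $(v,\xi)$ and $y\in X$ define
\[
\delta_v(\xi,y)=\mathbf 1[v=1]+\sum_{a\in\Arcs_v}\operatorname{sg}(v,a)\,\mathbf 1[\xi_a=y_a]\ \in\F_p .
\]
For $x\in X$, write $x|_v$ for the restriction of $x$ to $\Arcs_v$. We use two families of sets:
\begin{itemize}
\item $A_x$ consists of the $k$ participants $(v,x|_v)$;
\item $B_y$ consists of all $(v,\xi)$ such that $\delta_v(\xi,y)=0$ and $\xi_a\in L_{y_a}\cup\{y_a\}$ for every $a\in\Arcs_v$.
\end{itemize}

\begin{lem}\label{l:sets}
In the port of $M_p$, every $A_x$ is accepted and every $B_y$ is unauthorized.
\end{lem}
\begin{proof}
Each arc has one head and one tail, so the vectors of $A_x$ add up to $e_0$. Since $\widehat\rho$ depends only on the linear span, $A_x$ is accepted.

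Fix $y$, and put
\begin{align*}
I&=\{(a,i):a\in\Arcs,\ i\in L_{y_a}\},\\
I'&=\{0\}\cup\{(a,y_a):a\in\Arcs\}.
\end{align*}
Since $L_j$ does not span $j$ in $M_N$, we have $\rho(I\cup I')=\rho(I)+|I'|$. Let $Y$ be the set of vectors in $V_{I\cup I'}$ whose coordinates in $I'$ add up to zero. It contains the vectors of $B_y$. It also contains $V_I$, with codimension $|I'|-1$, so
\[
\widehat\rho(Y)\le\rho(I)+|I'|-1 .
\]
On the other hand, $Y$ and $e_0$ span $V_{I\cup I'}$, so $\widehat\rho(Y\cup\{e_0\})=\rho(I)+|I'|$. Thus $e_0$ is not in the closure of $Y$, and $B_y$ is unauthorized.
\end{proof}

\subsection{A Lower Bound for $M_p$}\label{ss:bound}

\begin{thm}\label{thm:Mp}
Let $p\in\{2,3\}$. Every abelian scheme for the port of $M_p$ in which $|S_0|$ is not divisible by $p$ satisfies
\[
\sum_iH(s_i)\ge\bigl(q^{1/22}/24\bigr)^k\,H(s_0),
\]
where the sum is over the participants.
\end{thm}
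\begin{proof}
Let $\omega$ be a primitive complex $p$-th root of unity and let $\Lambda=\Z[\omega]$. Tensoring all groups and maps with $\Lambda$ gives a $\Lambda$-linear scheme. As an abelian scheme it consists of $p-1$ independent copies of the original one. So we may assume that the scheme is $\Lambda$-linear, and apply Lemma~\ref{l:rank} to the sets of Lemma~\ref{l:sets}.

\smallskip
\noindent\emph{Step 1: the matrix.} For $z\in\F_p$ let
\[
N^{(z)}=N+(\omega^{z-1}-1)\,\mathrm{Id}.
\]
Then $N^{(1)}=N$. Since $N$ has unit diagonal, $N^{(z)}$ is $N^{(0)}$ with its diagonal multiplied by $\omega^z$. For $\varphi:[k]\to\F_p$, let $\partial\varphi(a)$ be the value of $\varphi$ at the head of $a$ minus its value at the tail. Let $|\varphi|$ be the number of vertices where $\varphi$ is non-zero. Define
\[
T^\varphi=\omega^{\varphi(1)}\bigotimes_{a\in\Arcs}N^{(\partial\varphi(a))},
\qquad T=\sum_{|\varphi|\le k/2}T^\varphi .
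\]
The definition of $\delta_v$ gives
\[
\sum_v\varphi(v)\,\delta_v(x|_v,y)=\varphi(1)+\sum_a\partial\varphi(a)\,\mathbf 1[x_a=y_a],
\]
and therefore
\begin{equation}\label{eq:character}
T^\varphi_{xy}=T^0_{xy}\prod_{v\in[k]}\omega^{\varphi(v)\,\delta_v(x|_v,y)} .
\end{equation}
Every non-zero element of $\F_p$ is $\pm1$. So if $\varphi$ differs at the two ends of an edge, one of the two arcs of this edge has $\partial\varphi(a)=1$. That arc contributes the factor $N$ to $T^\varphi$.

\smallskip
\noindent\emph{Step 2: condition (i).} Fix a participant $(v,\xi)$, and let $x,y$ satisfy $(v,\xi)\in A_x\setminus B_y$. There are two cases. If $x_a\notin L_{y_a}\cup\{y_a\}$ for some $a\in\Arcs_v$, then $T^0_{xy}=0$. Otherwise $\delta_v(x|_v,y)\ne0$. In both cases \eqref{eq:character} shows that $T^\varphi_{xy}$ sums to zero when $\varphi(v)$ runs over $\F_p$ and the other values of $\varphi$ are fixed.

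Group the terms of $T$ by the values of $\varphi$ outside $v$. If fewer than $k/2$ of these values are non-zero, all $p$ choices of $\varphi(v)$ occur, and the group cancels. So on the submatrix belonging to $(v,\xi)$, the matrix $T$ agrees with
\[
\sum_{|\varphi|=k/2,\ \varphi(v)=0}T^\varphi .
\]
For each $\varphi$ in this sum, at least $k/11$ edges leave the support of $\varphi$. So at least $k/11$ factors of $T^\varphi$ equal $N$ and have width at most $\sqrt q$. The other factors have width at most $q$. There are at most $3^k$ terms, so (i) holds with
\[
d_i=3^k\,q^{3k-k/22}.
\]

\smallskip
\noindent\emph{Step 3: condition (ii).} Take $W_0\subseteq\Z^q$ from \eqref{eq:kernel} and put $W=\Lambda\otimes W_0^{\otimes\Arcs}$. This is a free direct summand of $\Lambda^X$ of rank
\[
\nu\ge(q-\sqrt q)^{3k}\ge q^{3k}/8^k .
\]
On $W_0$ the matrix $N^{(z)}$ acts as the scalar $\omega^{z-1}-1$, which is zero for $z=1$. If $0<|\varphi|\le k/2$, some edge leaves the support of $\varphi$, so $T^\varphi$ vanishes on $W$. Only $\varphi=0$ remains, and $T$ acts on $W$ as $\theta=(\omega^{-1}-1)^{3k}$. The element $\omega^{-1}-1$ divides $p$ in $\Lambda$, and multiplication by $p$ is a bijection of $S_0$. Hence so is multiplication by $\theta$.

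Lemma~\ref{l:rank} now gives the stated bound.
\end{proof}

\subsection{Sanity checks}
\begin{rem}\label{r:char}
Step 3 needs the assumption on $|S_0|$. The vectors that define $M_p$ also define an ideal $\F_p$-linear scheme, for a different access structure, in which all $A_x$ are accepted and all $B_y$ are unauthorized. So these sets alone prove nothing in characteristic $p$, and nothing about arbitrary schemes. This is why we use two primes.
\end{rem}

\begin{rem}
There is no conflict with the upper bound of \cite{AA18}. In the structures treated there, unauthorized sets have at most $r$ elements. Our sets $L_j$ are large although their rank is bounded: by a greedy choice of a triangular submatrix of $N$, the largest has at least $q/D-1$ elements.
\end{rem}

\begin{table*}[t]
\centering
\begin{tabular}{||c||c|c|c||}
\hline
\thead{Matroids} & \thead{schemes covered\\(any length of the secret)} & \thead{lower bound we prove\\for some port} & \thead{known upper bound\\for every port}\\
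\hline
rank $r$, \ $r_0\le r\le n/2$ & abelian & $\binom nr^c$ & $\binom nr$\\
\hline
fixed rank $r\ge r_0$ & abelian & $\Omega(n^{cr})$ & $n^{r-2}$ \cite{F20}\\
\hline
fixed rank $r(\varepsilon)$, free dealer, large $n$ & abelian & $n^{1-\varepsilon}$ & $n^{r(\varepsilon)-2}$ \cite{F20}\\
\hline
paving of rank $7$, free dealer, large $n$ & linear, characteristic $2$ & $n^{0.007}$ & $n^{5}$ \cite{F20}\\
\hline
\end{tabular}
\smallskip
\caption{Bounds on the information ratio of matroid ports with $n$ participants.}\label{table}
\end{table*}

\section{Main results}\label{s:main}
Joining $M_2$ and $M_3$ gives a port that is hard for all abelian schemes at once. The constants below are far from practical, and we have not tried to optimize them.

\begin{thm}[Main Result]\label{thm:main}
There are absolute constants $c>0$ and $r_0$ with the following property. For all integers $n,r$ with $r_0\le r\le n/2$ there is a matroid of rank $r$ on $\{0\}\cup[n]$ such that every abelian scheme for its port has information ratio at least
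\[
\binom nr^{c}.
\]
In particular this holds for linear schemes over every finite field and with secrets of every length.
\end{thm}
\begin{proof}
Take $k$ and $q$ as in Section~\ref{ss:Mp}. Let $M$ be the parallel connection of $M_2$ and $M_3$ at the dealer \cite[Section~7.1]{O92}. This is a matroid whose restrictions to the two parts are $M_2$ and $M_3$, and whose rank is the sum of their ranks minus one. So $M$ has $2kq^6$ participants and rank at most $18hk+1$.

Consider an abelian scheme for the port of $M$. Each of the groups $G$, $S_i$ and $K_J$ is the direct sum of its $2$-part and its part of odd order, and homomorphisms respect this decomposition. Hence both parts satisfy \eqref{eq:scheme}. One of them carries at least half of $H(s_0)$, and its shares are no larger than the original ones. If it is the odd part, restrict it to the participants of $M_2$. Otherwise restrict it to those of $M_3$. Theorem~\ref{thm:Mp} shows that the original scheme has ratio at least
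\begin{equation}\label{eq:ratio}
\frac{(q^{1/22}/24)^k}{2kq^6}\ge\frac{q^{k/44}}{2kq^6}\ge q^{k/50},
\end{equation}
provided that $q\ge24^{44}$ and that $k$ exceeds an absolute constant.

It remains to choose $k$ and $q$. Fix a power $q_0\ge24^{44}$ of $t^2$, and let $C=\max\{19h,\,2q_0^6\}$. Let $k$ be the largest even integer not exceeding $r/C$. If $r_0$ is large enough, then $k\ge r/(2C)$, and $k$ is large enough for the graph to exist and for \eqref{eq:ratio}. Since $n\ge2r$,
\[
\frac n{4k}\ge\frac{Cn}{4r}\ge q_0^6 .
\]
Let $q$ be the largest power of $t^2$ with $q^6\le n/(4k)$. Then $q\ge q_0\ge t^2$, and
\[
q^{12}\ge(t^2q)^6>\frac n{4k}\ge\frac{en}r .
\]

The matroid $M$ has at most $n/2$ participants and rank at most $r$. Add at most $r\le n/2$ coloops to make the rank exactly $r$. Then add parallel copies of participants until there are exactly $n$. A scheme for the new port restricts to a scheme for the port of $M$, so \eqref{eq:ratio} still applies. Finally,
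\[
\binom nr\le\Bigl(\frac{en}r\Bigr)^r\le q^{12r}\le q^{24Ck},
\]
and we may take $c=1/(1200\,C)$.
\end{proof}

Together with the upper bound of Section~\ref{ss:ports}, this determines the logarithm of the worst ratio in the stated range. For linear and for abelian schemes it is $\Theta(r\log(n/r))$.

Polynomial growth in fixed rank does not depend on the use of two characteristics. It also occurs for a very simple kind of port. We call the dealer \emph{free} if the accepted sets are exactly the sets of participants of full rank. All minimal accepted sets then have the same size, as in a threshold structure.

\begin{thm}\label{thm:free}
The following hold for ports with a free dealer and $n$ participants.
\begin{enumerate}[label=(\alph*)]
\item For every $\varepsilon>0$ there is an $r$ such that, for all large $n$, some such port of rank $r$ requires ratio at least $n^{1-\varepsilon}$ in every abelian scheme.
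\item For all large $n$, some such port of a paving matroid of rank $7$ requires ratio at least $n^{0.007}$ in every linear scheme over a finite field of characteristic $2$.
\end{enumerate}
\end{thm}
\begin{proof}
We start with an argument common to both parts. Let $\Lambda$ be $\Z$ or $\F_2$. Let $N$ be a $q\times q$ matrix over $\Lambda$ with unit diagonal and width at most $D$. Let $Z_1,\dots,Z_q$ be subsets of a set $Z$ disjoint from $[q]$. Suppose that in some access structure the sets $A_j=Z_j\cup\{j\}$ are accepted and the sets $B_j=Z_j\cup L_j$ are unauthorized.

Apply Lemma~\ref{l:rank} to $T=\mathrm{Id}-N$. For a participant $i\in[q]$, the submatrix $T_i$ consists of the entries $T_{ij}$ with $i\notin L_j$, and these are zero. For $z\in Z$, the submatrix $T_z$ contains no diagonal entry of $T$. It is therefore a submatrix of $-N$ and has width at most $D$. Any other participant has an empty submatrix. By \eqref{eq:kernel}, condition (ii) holds with $\theta=1$ and $\nu\ge q-D$. So every $\Lambda$-linear scheme has ratio at least
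\begin{equation}\label{eq:free}
\frac{q-D}{D\,|Z|}.
\end{equation}

\smallskip
\noindent\emph{Part (a).} Fix an integer $b>\max\{2,2/\varepsilon\}$, and take $t,h,N$ from Lemma~\ref{l:matrix}. Put $h'=h+b$ and $r=3h'$. Choose the largest $m$ with $q+2rD\le n$, so that $q=\Theta(n)$. Choose a prime $\ell$ with $D\le\ell\le2D$; for large $n$ we have $\ell\ge r$. Let $Z=[r-1]\times\F_\ell$. As $q\le\ell^b$, we can take the $Z_j$ to be the graphs on $[r-1]$ of distinct polynomials of degree below $b$ over $\F_\ell$. Two of these sets have fewer than $b$ common elements. Hence any $h'$ of the sets $B_j$ have fewer than $h'$ common elements.

Let the ground set consist of the dealer, $[q]$, $Z$, and enough further elements to make $n$ participants. Apply Lemma~\ref{l:flats} with $h'$ to the family $(B_j)$. The dealer lies in no $B_j$, so the formula for $\rho$ gives $\rho(A\cup\{0\})=\min\{\rho(A)+1,r\}$ for every set $A$ of participants. Thus the accepted sets are those of rank $r$. Each $B_j$ is a flat without the dealer, so it is unauthorized.

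For $A_j$ we have $|A_j|=f(A_j,\varnothing)=f(A_j,\{j\})=r$. If $|J|<h'$ and $J$ contains an index other than $j$, then at most $b$ elements of $A_j$ lie in $\bigcap_{j'\in J}B_{j'}$. So $f(A_j,J)\ge(r-h')+(r-b)\ge r$. Hence $\rho(A_j)=r$, the matroid has rank $r$, and $A_j$ is accepted. Since $|Z|\le2rD$, the bound \eqref{eq:free} is $\Omega(n^{1-2/b})$, which exceeds $n^{1-\varepsilon}$ for large $n$.

\smallskip
\noindent\emph{Part (b).} Let $N$ be the point--line incidence matrix of the projective plane over $\F_{2^m}$, viewed over $\F_2$. Here $q=4^m+2^m+1$, and we choose the largest $m$ with $2q\le n$. The incidence graph is regular and so has a perfect matching. We number the lines so that $N$ has unit diagonal. The rank of $N$ over $\F_2$ is $D=3^m+1$ \cite{GM66}.

Take a prime $\ell\ge7$ with $\ell^5\ge q$ and $\ell=O(q^{1/5})$. Let $Z=[6]\times\F_\ell$, and let the $Z_j$ be the graphs on $[6]$ of distinct polynomials of degree at most $4$. Two sets $L_j$ share at most one element, so two sets $B_j$ share at most five. Form the ground set as in part (a).

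Proper subsets of size at least $6$ that pairwise share at most $5$ elements are hyperplanes of a paving matroid of rank $7$, whose bases are the $7$-sets contained in none of them \cite[Section~2.1]{O92}. In this matroid the dealer is free, each $B_j$ is a hyperplane, and each $A_j$ is a basis. A linear scheme in characteristic $2$ is $\F_2$-linear, so \eqref{eq:free} applies. It gives $\Omega(n^{4/5-\log_43})$, and $4/5-\log_43>0.0075$.
\end{proof}

\begin{rem}
We have not proved that arbitrary schemes need unbounded ratio in fixed rank. By Remark~\ref{r:char}, the sets used for Theorem~\ref{thm:main} cannot show this. The ports of Theorem~\ref{thm:free}(a) are natural candidates. A first step would be to decide whether a weakened form of \eqref{eq:inequality} holds for all random variables, for instance by the copy lemma techniques of \cite{G22}. The smallest ranks, starting with rank $3$, also remain open for linear schemes.
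\end{rem}

\end{document}
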